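# Every weight costs a factor of N: the exponent of exact 0–1 loss training for ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for training a fixed neural network enumerate its possible predictions on the $N$ data points. A fully connected ReLU network with $W$ weights has $O(N^W)$ prediction vectors. This paper shows, in two senses, that enumerating them is essentially optimal at every depth.

The first result is unconditional. Every pure dynamic program for weighted 0–1 loss needs $N^{(1-o(1))W}$ operations as the input and hidden layers widen. For deep networks one input feature suffices. For two-layer networks with $3\le K\le D$ neurons in dimension $D$, the bound is $\Omega(N^{W-3})$.

The second result concerns arbitrary algorithms. Saving a fixed fraction of the exponent $W$, on any sequence of widening architectures, would save the same fraction for hyperclique detection and Max-$r$-SAT at every arity $r$. For deep networks of equal widths, this holds even for deciding whether zero error is attainable. Neither result uses the Exponential Time Hypothesis.

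## 1 Introduction

A network of fixed architecture can be trained to global optimality in time polynomial in the sample size $N$. The degree of that polynomial decides which networks can be trained exactly, so one would like to know how small it can be.

Arora et al. (2018) obtained exponent $DK+O(1)$ for convex losses and $K$ hidden neurons in dimension $D$. He, Miao and Little (2025) turned to the 0–1 loss. Their Deep-ICE algorithm is derived from an exhaustive search by *fusing* the generation, evaluation and selection of candidates. They state exponent $DK+1$ for two layers and $DK_1K_2\cdots$ for deeper networks. They also observe that greedy, inexact training is dominated by the first layer. For squared loss, Myrisiotis (2026) reached an exponent of at most the number of weights on every fixed architecture, and asked whether the contribution of the hidden weights can be reduced.

Counting candidates does not answer such questions. Unions of $K$ intervals label $N$ points on a line in $\Theta(N^{2K})$ ways, yet dynamic programming finds the best labelling in $O(KN)$ steps. The layered structure of a network might permit a similar saving.

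The closest lower bounds have exponents of order $D$. Froese, Hertrich and Niedermeier (2022) and Froese and Hertrich (2023) exclude time $N^{o(D)}$ under the Exponential Time Hypothesis (ETH). Refutations of ETH have since been announced (see MIT Hardness Group et al., 2026). Under affine degeneracy conjectures, Munteanu, Omlor and Phillips (2026) obtain the tight exponent for one halfspace, and Myrisiotis obtains the tight leading coefficient for one neuron and for chains of single neurons. In these models $W$ is about $D$. In a wide network it is far larger.

This paper makes the following contributions.

- **An unconditional bound with the sharp leading constant.** Pure dynamic programs, which include fused exhaustive searches, need $N^{(1-o(1))W}$ operations on wide networks, and $O(N^W)$ suffice.
- **A nearly exact exponent for two layers.** For $3\le K\le D$, the optimal exponent of such programs lies between $DK+K-3$ and $DK+K$.
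- **A tight reduction for arbitrary algorithms.** Every sufficiently wide architecture encodes a hyperclique search over $N^{(1-o(1))W}$ possibilities in $N$ points in general position.
- **Zero error is almost as hard.** The reduction extends to deciding zero error, losing only the weights into and out of the last hidden layer. This also gives an unconditional bound for monotone circuits.

Section 2 states the results and the lemmas behind them. Section 3 compares them with the bounds stated for Deep-ICE, and Section 4 discusses limitations. Appendix A contains the proofs.

## 2 Theory

### 2.1 Problem specification

An architecture has $K_0=D$ inputs, $L\ge1$ fully connected ReLU layers of widths $K_1,\dots,K_L$, and one linear output. Every non-input unit has a bias. Put

$$W=K_0K_1+\dots+K_{L-1}K_L+K_L,\qquad K_{\min}=\min(K_0,\dots,K_L).$$

The architecture is fixed, and implied constants may depend on it. Write $z_\nu$ and $h_\nu$ for the preactivation and output of a unit $\nu$, and $f_\theta$ for the function computed with parameters $\theta$.

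The prediction at $x$ is $+$ if $f_\theta(x)>0$ and $-$ otherwise. For a list $X$ of $N$ points, let $\mathcal Y(X)$ be the set of attainable prediction vectors, or *dichotomies*. By slightly lowering the output bias, we may always assume that $f_\theta$ has no zero on $X$. Given costs $c_n^\pm\ge0$, the training problem is

$$\mathrm{OPT}_X(c)=\min_{y\in\mathcal Y(X)}\sum_{n=1}^N c_n^{y_n}.$$

The 0–1 loss gives cost 0 to the true label and cost 1 to the other.

**Pure dynamic programs.** A pure dynamic program for $X$ is a circuit of binary $\min$ and $+$ gates that computes $\mathrm{OPT}_X(c)$ from the costs, for all $c\ge0$ (Jerrum and Snir, 1982; Jukna, 2015). The circuit may depend on $X$ in any way, so geometric preprocessing is free. Generating candidates from $X$, adding up their losses and selecting the best is such a program. It remains one after memoization, divide-and-conquer, or distributing $+$ over $\min$. Let $\mathrm{DP}(N)$ be the largest number of gates required by a list of at most $N$ points in general position.

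**Arbitrary algorithms.** Let $\tau$ be the infimum of all $t$ such that the minimum 0–1 loss of $N$ labelled points in general position, with $b$-bit rational coordinates, can be computed in time $N^t b^{O(1)}$. Define $\tau_0$ likewise for deciding whether this minimum is zero.

The upper bounds follow from standard tools.

**Proposition 1.** *We have $|\mathcal Y(X)|=O(N^W)$, $\mathrm{DP}(N)=O(N^W)$, and $\tau_0\le\tau\le W+1$.*

See Appendix A.1.

### 2.2 The limits of fusion

A *regular zero* of a network is a point where $f=0$, $\nabla_xf\ne0$, and no hidden preactivation vanishes. Its *gradient* means $\nabla_\theta f$. A *patch* is a nonempty relatively open subset of an affine subspace that consists of regular zeros with the same active neurons.

Dynamic programming gains when different parts of the data depend on different parameters. The next lemma shows that little can be gained when every half of the decision boundary depends on almost all of them.

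**Lemma 1 (rank criterion).** *Suppose some network has a finite list of patches such that the gradients on any half or more of them span a space of dimension at least $\rho$. Then $\mathrm{DP}(N)=\Omega(N^{3\rho-2W})$.*

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) If $L=1$ and $3\le K_1\le D$, then $\mathrm{DP}(N)=\Omega(N^{W-3})$.*

*(b) For every architecture, $\mathrm{DP}(N)=\Omega\big(N^{(1-C/\sqrt{K_{\min}})W}\big)$.*

*(c) If all hidden widths equal $K$ and $1\le D\le K$, then $\mathrm{DP}(N)=\Omega\big(N^{(1-C/L-C/\sqrt K)W}\big)$.*

See Appendices A.2 and A.4.

### 2.3 A network with addressable weights

Part (b) and the results of Section 2.4 use one network, in which almost all weights act as memory that the input can address.

Fix $R\ge2$ and $d=2R+5$. Assume that $D\ge d$ and that all hidden widths are at least $2d+2$. All but $d$ inputs, and all but $2d$ neurons of each hidden layer, are *memory units*. A *cell* is an edge between two memory units, and $Q$ is the number of cells. For a vector $u$ indexed by cells and a set $S$ of memory units, let $u(S)$ be the sum of $u_e$ over the cells with both ends in $S$.

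**Lemma 2 (addressing).** *There are a rational $\delta>0$, a rational network $\theta_1$, and a $W$-dimensional affine space $\Theta\ni\theta_1$, obtained by freezing some weights that are not cells, with these properties.*

*(i) There are $W-Q$ rational regular zeros whose gradients vanish on the cells and are linearly independent on $\Theta$.*

*(ii) For each $S$ with $|S|\le R$, there is a patch on which the derivative of $f$ in the cell $(\pi,\nu)$ is $\delta h_\pi$ if $\pi,\nu\in S$, and zero otherwise. On this patch $(h_\pi)_{\pi\in S}$ ranges over an open set, and equals $(1,\dots,1)$ at a rational point $x_S$.*

*(iii) If $S$ also avoids layer $L$, there is a rational point $x'_S$ such that $f=\max(F,G)$ near $(\theta_1,x'_S)$, where $F,G$ are polynomials that are affine in $x$. At $(\theta_1,x'_S)$ both vanish, their $x$-gradients are independent, and their derivatives in a direction $u$ supported on the cells are $\delta u(S)$ and $-\delta u(S)$.*

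See Appendix A.3. Part (i) is related to the work on functional dimension and identifiability of Grigsby, Lindsey and Rolnick (2023) and Grillo and Montúfar (2026). Here only the decision boundary is observed, and only where it does not depend on the cells.

### 2.4 From hypercliques to training

An instance of *$(r,k)$-hyperclique* has $k$ variables with $n$ values each, and a table of allowed value tuples for every $r$ variables. It asks for an assignment allowed by all tables. Let $\gamma(r,k)$ be the infimum of all $g$ for which time $O(n^{gk})$ suffices, and put

$$\gamma=\sup_{r\ge2}\ \liminf_{k\to\infty}\gamma(r,k)\le1.$$

The statement $\gamma=1$ is a weak form of the hyperclique hypothesis of Lincoln, Vassilevska Williams and Williams (2018). It permits savings at every arity, provided that they vanish as the arity grows.

If $\gamma<1$, then Max-$r$-SAT on $v$ variables can be solved in time $O(2^{(\gamma+\varepsilon)v})$ for every $r$ and $\varepsilon>0$. To see this, split the variables into $k$ blocks, charge each clause to $r$ blocks containing its variables, and guess how many clauses each $r$-tuple of blocks satisfies (Williams, 2005).

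Let $W^-=K_0K_1+\dots+K_{L-2}K_{L-1}$, with $W^-=0$ if $L=1$.

**Theorem 2.** *For every $\varepsilon>0$ there is $K^*$ such that every architecture with $K_{\min}\ge K^*$, of any depth, satisfies*

$$(\gamma-\varepsilon)W\le\tau\le W+1,\qquad \tau_0\ge(\gamma-\varepsilon)W^-.$$

Thus $\gamma=1$ gives $\tau=(1\pm o(1))W$. The bound on $\tau_0$ also applies to approximating the 0–1 loss within any factor. It applies to unregularized hinge and logistic losses too, since their infimum is zero exactly when zero error is attainable.

**Theorem 3.** *For every $\varepsilon>0$ there is $K^*$ such that the following holds when $L\ge2$ and $K_{\min}\ge K^*$. For infinitely many $N$ there are $N$ labelled points for which deciding zero error, from the indicator vector of a set of deleted points, requires monotone Boolean circuits of size $N^{(1-\varepsilon)W^-}$.*

Both theorems pass through an intermediate problem. A *sum system with bound $M$* consists of $O(1)$ constraints $u(S)\in A$, where $|S|\le R$ and $A\subseteq\mathbb Z\cap[-M,M]$ is listed explicitly. Each cell has a constraint of its own. The system asks for an integer solution $u$.

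**Lemma 3 (packing).** *For every $r\ge2$ and $\varepsilon>0$ there are $R,R_0$ with this property. If each layer has at least $R_0$ memory units, then for some $k\ge Q$, $(r,k)$-hyperclique reduces to a sum system with $M=O(n^{(1+\varepsilon)k/Q})$. The reduction takes time $(M+n^r)\operatorname{polylog}n$. The sets $S$ are fixed, and membership of a given integer in a list is either constant or equal to one table entry.*

**Lemma 4 (realization).** *In the setting of Lemma 2, a sum system reduces in time $M\operatorname{polylog}M$ to computing the minimum 0–1 loss of $O(M)$ points in general position, with $\operatorname{polylog}M$ bits each.*

*A sum system on layers $0,\dots,L-1$ reduces in the same way to deciding zero error. In that case the points come from a list depending only on $M$ and the sets $S$. Each point is either always present, or deleted exactly when one particular integer belongs to one particular list.*

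The main difficulty in Lemma 4 is that the trained network need not resemble $\theta_1$. Appendix A.5 shows that a constant number of data points forces its predictions to agree with those of a network near $\theta_1$. Appendices A.6–A.8 complete the proofs.

## 3 Comparison with Deep-ICE

**Depth.** For pure dynamic programs on wide networks, the exponent is asymptotically the sum $\sum_l K_{l-1}K_l$. For deep networks this is much smaller than the product of the widths. It is also much larger than the cost of the first layer. With one input feature and $L$ hidden layers of width $K$, the first layer has $K$ weights, but the exponent is $(1-o(1))K^2L$ as $K,L\to\infty$.

**Two layers.** Deep-ICE generates $O(N^{DK})$ candidates from the input points alone. For ReLU networks such a list cannot always contain an optimum, because the magnitudes of the output weights also move the decision boundary.

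This is true even without an output bias, as in the model of He, Miao and Little. For $D\ge9$ and $K\ge20$, Lemma 2 with $R=2$ gives gradients of rank $W$ at a network whose output bias is zero. Freezing that bias leaves rank at least $W-1$. The grid in Appendix A.2 then yields $\Omega(N^{DK+K-1})$ dichotomies. This observation does not affect their result for a single maxout neuron.

## 4 Discussion and conclusion

For wide ReLU networks, almost every weight costs a factor of nearly $N$. This is unconditional for pure dynamic programs, and it holds for all algorithms if $\gamma=1$.

Pure dynamic programs do not subtract costs or prune by comparing them, so Theorem 1 does not cover branch-and-bound. Theorem 2 does, but $\gamma=1$ is unproved and the width threshold $K^*$ is very large. We know of no way to deduce $\gamma<1$ from the recent subexponential algorithms for $r$-SAT. All the hard instances have small margins, so the bounds leave room for methods that exploit benign data.

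Three cases remain open here: the last additive constant in Theorem 1(a), the leading constant for zero-error training with one hidden layer, and Theorem 2 with a single input feature.

## References

N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 1987.

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

I. Emiris and J. Canny. A general approach to removing degeneracies. *SIAM J. Comput.*, 1995.

V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.

V. Froese, C. Hertrich and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 2022.

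J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

X. He, Y. Miao and M. A. Little. Deep-ICE: the first globally optimal algorithm for minimizing 0–1 loss in two-layer ReLU and maxout networks. arXiv:2505.05740, 2025.

Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Batch codes and their applications. *STOC*, 2004.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 1982.

S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory Comput. Syst.*, 2015.

A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.

MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

A. Munteanu, S. Omlor and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

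D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320, 2026.

A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

## A Proofs

We use the following facts about semialgebraic sets of fixed dimension and degree (Basu, Pollack and Roy, 2006, Chapters 5, 7, 11 and 13).

- Any $s$ polynomials in $W$ variables realize $O(s^W)$ sign conditions. These can be listed in time $O(s^{W+1})$, times a polynomial in the bit length.
- A semialgebraic map with finite fibres preserves dimension.
- Cylindrical decompositions can be computed in polynomial time, with a rational sample point in every open piece.

To obtain general position, move the $n$th point by $\epsilon(n,n^2,\dots,n^D)$ (Emiris and Canny, 1995). Each orientation determinant is a polynomial in $\epsilon$ whose leading coefficient is a nonzero Vandermonde determinant. By Cauchy's root bound, for $b$-bit data every positive $\epsilon<2^{-C(b+\log N)}$ works, where $C$ depends only on $D$.

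### A.1 Proof of Proposition 1

Rescale layer by layer so that the incoming parameter vector of each unit, including its bias, is zero or has maximum norm one. Myrisiotis (2026) uses a similar normalization. It multiplies $f$ by a positive constant. The set $\mathcal N$ of normalized parameters lies in finitely many affine spaces of dimension at most $W$.

A *pattern* $\sigma$ is a set of hidden neurons. Define $z_\nu^\sigma$, $h_\nu^\sigma$ and $f^\sigma$ by replacing ReLU with the identity on $\sigma$ and with zero elsewhere. These functions are polynomial in $\theta$ and affine in $x$. Their signs at the data points, over all patterns, determine the dichotomy. There are $O(N)$ such polynomials, which gives the bounds on $|\mathcal Y(X)|$ and $\tau$.

For the circuit, split $X$ in half. The cost of each dichotomy is the sum of the costs of its two restrictions. Computing all these costs takes $s(N)\le2s(\lceil N/2\rceil)+O(N^W)=O(N^W)$ gates, since $W\ge2$. Then take their minimum. ∎

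### A.2 Proof of the rank criterion

**Data.** Let there be $T_0$ patches. Choose $m>2DT_0$ points in each, so that any $D+1$ of them affinely span it. Any half of all these points includes more than $D$ points from at least $T_0/2-DT_0/m$ patches, and hence, by integrality, from at least $T_0/2$ patches. The gradient is affine on a patch. So we have regular zeros $x_1,\dots,x_T$ whose gradients $\ell_t$ have rank at least $\rho$ on every half.

Choose directions $v_t$ along which $f$ has slope one at $x_t$. Let $X$ consist of the points $x_t-j\eta v_t$ for integers $|j|\le C_1M$, where $C_1$ is a large constant. Thus $N=\Theta(M)$. Let $P$ be the number of parameters. For $u\in\{1,\dots,M\}^P$ and $\eta\to0$,

$$f_{\theta+\eta u}(x_t-j\eta v_t)=\eta\,(\ell_t(u)-j+o(1)).$$

Fix a small $\eta$ and perturb $X$ much less, into general position. On line $t$, the dichotomy of $u$ is positive exactly for $j\le y_t(u)$, where $|y_t(u)-\ell_t(u)|\le2$. Call the point $j=y_t(u)$ *critical* for $u$. The rank assumption gives:

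$$\text{the values }y_t(u)\text{ on at least half of the lines leave }O(M^{P-\rho})\text{ choices of }u.\tag{1}$$

Each perturbed line lies on a polynomial curve of degree at most $D$. Therefore every dichotomy, of any network, changes sign $O(1)$ times along it.

**Circuit.** The next steps follow Jerrum and Snir (1982). Expand a circuit of size $s$ as a minimum of sums of inputs. Giving cost 0 to the inputs of one sum and 1 to the others shows that every sum contains a dichotomy. Giving cost 1 to a dichotomy and $N+1$ to the other inputs shows that every dichotomy occurs as a sum. So the shortest sums are exactly the dichotomies.

At each min gate, discard an input whose shortest sum is longer than that of the other input. The output now expands to exactly $\mathcal Y(X)$. All sums at a remaining gate involve the same points, because one fixed sum completes each of them to a dichotomy.

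In a derivation of the dichotomy of $u$, descend to a $+$ gate that involves more than $T/2$ critical points while each of its inputs involves at most $T/2$. Assign $u$ to this gate. Let $A$ and $B$ be the point sets of its inputs, and $C$ the rest of $X$. If $u,u'$ have the same gate, exchanging subderivations shows that using $u'$ on $A$ and $u$ elsewhere gives a dichotomy. The same holds for $B$.

**Classes.** Fix a gate and a line, and take the assigned vectors with the least and greatest $y_t$. Their dichotomies disagree on all points between the two thresholds. The exchanged dichotomies change sign $O(1)$ times, so the range of $y_t$ splits into $O(1)$ runs, each contained in one of $A,B,C$.

Put $u,u'$ in one *class* if they have the same gate and their critical points lie in the same run on every line. There are $O(s)$ classes. A class divides the lines into sets $I_A,I_B,I_C$ according to these runs, each of size at most $T/2$. Two members of a class disagree only inside the runs. Hence the thresholds $y_t(u')$ on $I_A$, together with $y_t(u)$ on the other lines, describe a dichotomy.

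**Counting.** Let $a(u)$ be the number of distinct vectors $(y_t(u'))_{t\in I_A}$ in the class of $u$, and define $b(u)$ using $I_B$. There are $O(1)$ possible sets $I_A$ and $O(N^W)$ dichotomies. Given $I_A$ and the exchanged dichotomy, (1) applies to $u$. Thus

$$\sum_u a(u)=O(M^{W+P-\rho}),$$

and likewise for $b$. For at least half of all $u$, both $a(u)$ and $b(u)$ are therefore $O(M^{W-\rho})$. By (1) for $I_A\cup I_B$, the class of such a $u$ has $O(M^{2(W-\rho)+P-\rho})$ members. There must be $\Omega(M^{3\rho-2W})$ classes. ∎

### A.3 Proof of the addressing lemma

**Construction.** Write $x=(v,\chi)$, where $\chi$ lists the memory inputs and $v=(p,\xi)\in\mathbb R^{2R+1}\times\mathbb R^4$. Regard $p$ as a polynomial of degree at most $2R$. Give each memory neuron a distinct integer $t_\nu$ and the *form* $\lambda_\nu(v)=p(t_\nu)$. For a set $S$ of at most $R$ memory neurons, put

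$$p_S(t)=-\prod_{\nu\in S}(t-t_\nu)^2.$$

At $p=p_S$ the memory forms vanish on $S$ and are negative elsewhere. At $p=1+2p_S$ they equal 1 on $S$ and are negative elsewhere.

Choose generic rational linear forms $\lambda_o$ and $\lambda_{l,i}$ on $\mathbb R^d$, for $1\le l\le L$ and $1\le i\le d$. We require:

**(G)** Any four of these forms have independent restrictions to the $\xi$-space.

We also require that the forms of each layer are a basis, whose dual basis $b_{l,i}$ satisfies $\lambda_o(b_{l,i})>0$. Genericity and sign changes achieve this. By (G), there is a rational $a$ in the $\xi$-space with

$$\lambda_o(a)=1,\qquad \lambda_o(b_{L,1})\,\lambda_{L,1}(a)=-2.$$

Define a network $\theta(\delta)$, starting from $v_0=v$. Layer $l$ has $d$ pairs of *carriers*, with forms $\pm\lambda_{l,i}$ and preactivations $\pm\lambda_{l,i}(v_{l-1})+\delta$. Its memory neurons have preactivations $\lambda_\nu(v_{l-1})$. Set

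$$v_l=\sum_i(h^+_{l,i}-h^-_{l,i})\,b_{l,i}+\delta a\sum_{\text{memory }\nu\text{ in layer }l}h_\nu,\qquad f=\lambda_o(v_L).$$

Memory forms vanish on $a$, so every cell has weight zero. For each non-input unit, freeze one incoming weight that is nonzero in $\theta(0)$. These weights do not depend on $\delta$, and freezing them defines $\Theta$. We take $\theta_1=\theta(\delta)$ for a small rational $\delta>0$.

Call a pattern *standard* if it contains exactly one carrier from each pair. Under a standard pattern, every preactivation equals its form when $\delta=0$. For any $\delta$, adding 1 to the output of a memory neuron in layer $l$ adds $\delta a$ to each of $v_l,\dots,v_L$, and adds $\delta$ to $f$.

**Local form.** Let $\nu$ be a hidden neuron or the output $o$. A *$\nu$-site* is a rational point where $\lambda_\nu=\lambda_o=0$ and no other form vanishes, apart from that of the partner of $\nu$. Its pattern $\sigma$ consists of the neurons with positive form, together with the partner of $\nu$ if there is one. This pattern is standard.

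For small $\delta$, solve $z_\nu^\sigma=f^\sigma=0$ near the site, keeping $\chi$ fixed. At the solution the partner has preactivation $2\delta>0$, and the other neurons keep their signs. For hidden $\nu$ it follows that, locally in $(\theta,x)$,

$$f=f^\sigma+g_\nu\max(0,z_\nu^\sigma),\tag{2}$$

where $g_\nu$ is a polynomial in $\theta$. At $\theta(\delta)$ it equals $\delta$ for a memory neuron, and tends to $\pm\lambda_o(b_{l,i})$ for a carrier. In both cases it is nonzero.

**Parts (ii) and (iii).** Let $\chi$ be the indicator of the inputs in $S$. Choose $p$ so that the memory forms equal 1 on the neurons of $S$ and are negative elsewhere. By (G), choose $\xi$ with $\lambda_o=0$ and all carrier forms nonzero.

The form $\lambda_o$ and the forms of the neurons in $S$ are independent. So for small $\delta$ we can solve $f=0$ and $h_\pi=1$ for $\pi\in S$ nearby, and can vary these $h_\pi$ freely along $f=0$, keeping the other memory inputs zero. The derivative in a cell $(\pi,\nu)$ is $\delta h_\pi$ if $\nu$ is active and zero otherwise. This proves (ii).

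For (iii), also impose $z_\mu=0$, where $\mu$ is the carrier with form $\lambda_{L,1}$. Since $g_\mu=\lambda_o(b_{L,1})>0$, equation (2) gives $F=f^\sigma$ and $G=F+g_\mu z^\sigma_\mu$. The derivative of $v_{L-1}$ in direction $u$ is $\delta u(S)a$. By the choice of $a$, those of $F$ and $G$ are $\delta u(S)$ and $-\delta u(S)$.

**Part (i).** Call a regular zero *quiet* if its gradient vanishes on the cells. This holds whenever the memory units with nonzero output lie in one layer.

Suppose (i) fails along a sequence $\delta\to0$. For each such $\delta$ there is a nonzero direction in $\Theta$, zero on the cells, in which $f$ has derivative zero at all rational quiet zeros. Denote derivatives in this direction by dots. Take a unit $\nu$ in the lowest layer $l$ whose incoming parameter vector $w_\nu$ has $\dot w_\nu\ne0$. After scaling and passing to a subsequence, $\nu$ is fixed and $\dot w_\nu$ tends to a unit vector $c$.

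The vector $c$ vanishes on the cells and on the frozen weight. Also $\dot z_\nu^\sigma=\dot w_\nu\cdot\bar h^\sigma$, where $\bar h$ is the output of layer $l-1$ with a 1 appended. We show that $c=0$.

Call a $\nu$-site *good* if the memory units with nonzero output, together with $\nu$ if it is a memory neuron, lie in one layer. Fix a good site and its value of $\chi$. If $\nu$ is hidden, then by (2) quiet zeros fill relatively open parts of the hyperplanes $f^\sigma=0$ and $f^\sigma+g_\nu z_\nu^\sigma=0$. So $\dot f^\sigma$ vanishes on the first, and $\dot f^\sigma+\dot g_\nu z_\nu^\sigma+g_\nu\dot z_\nu^\sigma$ vanishes on the second. Therefore

$$\dot z_\nu^\sigma=0\quad\text{wherever}\quad z_\nu^\sigma=f^\sigma=0.\tag{3}$$

For $\nu=o$ this is immediate. Letting $\delta\to0$ gives $c\cdot\bar h=0$ at every good site, in the network $\theta(0)$.

Let $E=\{\lambda_\nu=\lambda_o=0,\ \chi=0\}$. Let $E'$ be its nonempty relatively open subset where all memory forms other than $\lambda_\nu$ are negative. Good sites are dense in $E'$. If $l\ge2$, then on $E'$

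$$0=c\cdot\bar h=\tfrac12\sum_i(c_i^++c_i^-)\,|\lambda_{l-1,i}|+\text{an affine function}.$$

By (G), the forms $\lambda_{l-1,i}$ cut $E$ in distinct hyperplanes, each meeting $E'$. Hence $c_i^++c_i^-=0$ for all $i$. So the non-memory part of $c$ computes an affine function of $v$, as it also does when $l=1$. This function vanishes on $E$, and thus equals $\alpha\lambda_\nu+\beta\lambda_o$. If $\nu=o$, take $\beta=0$.

Next, $c$ vanishes on each memory unit $\pi$ of layer $l-1$. If $\nu$ is a memory neuron, that edge is a cell. Otherwise, use a good site at which $\pi$ is the only memory unit with nonzero output.

Now let $\nu$ be hidden, and choose a memory neuron $\mu\ne\nu$ in layer $l$. Take a point of $E$ where $\lambda_\mu=0$, the remaining memory forms are negative, and the remaining carrier forms are nonzero. The forms $\lambda_\nu,\lambda_\mu,\lambda_o$ are independent, so nearby there are good sites with patterns $\sigma$ and $\sigma\cup\{\mu\}$.

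By (3), the affine function $\dot z^\sigma_\nu$ is a combination of $z^\sigma_\nu$ and $f^\sigma$. It is also a combination of $z^\sigma_\nu$ and $f^\sigma+\delta z^\sigma_\mu$. By independence, it is a multiple of $z^\sigma_\nu$. In the limit, $\beta=0$.

We conclude that $c=\alpha w_\nu(0)$. The frozen coordinate forces $\alpha=0$, a contradiction. ∎

### A.4 Proof of Theorem 1

In each part we bound $\rho$ and apply Lemma 1. In (b) and (c), small widths or depths are absorbed by $C$.

**(a)** Write $K=K_1$ and take $f=\sum_{k\le K}\max(0,x_k)-1$. Each nonzero $s\in\{0,1\}^K$, padded with zeros, gives a patch: the points with $s\cdot x=1$ whose active neurons are indicated by $s$. Any half of these patches gives a family $\mathcal F$ of at least $2^{K-1}$ vectors.

Perturb the $k$th preactivation by $\sum_jH_{jk}x_j+c_k$. The pairs $(H,c)$ form a space of dimension $W$. The derivative of $f$ vanishes on patch $s$ exactly when

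$$Hs=-(c\cdot s)\,s.$$

We show that the solutions of these equations for $s\in\mathcal F$ form a space of dimension at most one.

A $j$-dimensional subspace projects injectively onto some $j$ coordinates, so it contains at most $2^j-1$ nonzero 0–1 vectors (Odlyzko, 1988). Hence $\mathcal F$ spans $\mathbb R^K$, and a solution is determined by the function $s\mapsto c\cdot s$ on $\mathcal F$.

The eigenspaces of $H$ on $\mathbb R^K$ cover $\mathcal F$. Their dimensions satisfy $\sum d_i=K$ and $\sum(2^{d_i}-1)\ge2^{K-1}$. So either there is one eigenspace, or there are two, of dimensions $K-1$ and 1. In the second case the larger one contains $2^{K-1}-1$ members of $\mathcal F$. Since $K\ge3$, these include some $s,s',s+s'$, which forces its eigenvalue to be zero.

Thus $c\cdot s$ is constant on $\mathcal F$ or is supported on one member. As $|\mathcal F|\ge4$, a linear space of such functions has dimension at most one. Therefore $\rho\ge W-1$.

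**(b)** Apply Lemma 2 with $R=2r$, where $r=\lfloor\sqrt{K_{\min}}/4\rfloor$. Each layer has at least $K_{\min}/2$ memory units, and $Q\ge(1-C'/\sqrt{K_{\min}})W$ for an absolute constant $C'$. For every sequence of $r$ cells, list the patch of its set $S$ of endpoints.

Select at least half of the sequences, and let $V\subseteq\mathbb R^Q$ be the span of their gradients, restricted to the cells. For a selected sequence and $\pi\in S$, Lemma 2(ii) shows that $V$ contains the indicator of the cells leading from $\pi$ into $S$. Choose a set $J$ of $Q-\dim V$ cells that supports no nonzero vector of $V$.

Fix a whole sequence except the head $\nu$ of one cell $(\pi,\nu)$. Outside the at most $2r-1$ fixed endpoints, at most one $\nu$ with $(\pi,\nu)\in J$ completes a selected sequence. Otherwise the difference of two indicators would be a vector of $V$ supported on $J$. For a uniformly random sequence, it follows that

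$$\frac12\le\Big(1-\frac{|J|}Q\Big)^r+r\cdot\frac{2r}{K_{\min}/2}\le e^{-r|J|/Q}+\frac14.$$

Hence $\rho\ge(1-(\ln4)/r)\,Q$.

**(c)** We use digit extraction, as in the VC-dimension bounds of Bartlett et al. (2019). Put $m=\lfloor\sqrt K\rfloor-6$. Take $4m$ disjoint closed intervals in $(0,1)$, indexed by pairs $(a,b)\in[m]\times[4]$. Let $\varphi$ map each of them affinely onto $[0,1]$, and interpolate linearly between them.

Set $s_0=x_1$ and $s_l=\varphi(s_{l-1})$. For every string $(a_l,b_l)_{l\le L}$ there is an input with $s_L=1/2$ and with each $s_{l-1}$ in the interior of interval $(a_l,b_l)$.

Layer $l$ has $8m$ neurons with breakpoints at the interval ends. Near these inputs, $s_l$, $b_l$ and the indicator vector of $a_l$ are affine functions of their outputs. Another $2m+2$ neurons, shifted so as to stay active, carry the indicators of $a_{l-1}$ and $a_{l-2}$, the number $b_{l-1}$, and a running total. For $l\ge4$ there are also $m^2$ memory neurons $(i,j)$, with preactivations

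$$b_{l-1}-5\cdot\mathbf 1[a_{l-1}\ne i]-5\cdot\mathbf 1[a_{l-3}\ne j].$$

Exactly one of them is active. Their outputs, minus $b_{l-1}$, are added to the running total, which therefore stays zero. Unused neurons get bias $-1$. The output is $s_L-1/2$ plus the total.

Each string gives a regular zero, which we list as a one-point patch. On the edges between memory neurons, its gradient has one nonzero entry for each $l=5,\dots,L$. This entry equals $b_{l-2}$, and its position corresponds bijectively to $(a_{l-4},\dots,a_{l-1})$.

Select half of the strings, and let $V$ be the span of these restricted gradients. For at least a third of the sequences $a$, more than a quarter of the sequences $b$ are selected. A proper subspace contains at most a quarter of a grid $[4]^j$. So for these $a$, the space $V$ contains the unit vector of every edge that $a$ uses.

Let $p_l$ be the fraction of memory edges into layer $l$ whose unit vector is not in $V$. For random $a$, the edges used in layers congruent modulo 4 are independent. Thus $\prod(1-p_l)\ge1/3$ over each residue class, and $\sum_lp_l\le4\ln3<5$. Hence $\rho\ge(L-9)m^4$, while $W\le LK^2+K$. ∎

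### A.5 Confining the trained network

Work in the setting of Lemma 2. Say that $\theta'$ *follows* $\theta$ if $f_{\theta'}(x)f_\theta(x)\ge0$ for all $x$.

A *trap of radius $\kappa$* consists of $\theta_0\in\Theta$, a number $0<\zeta<\kappa-|\theta_0-\theta_1|$, and points $x_1,\dots,x_J$ labelled by $\theta_0$. Two conditions must hold whenever the points are moved by at most $\zeta$.

1. Every $\theta\in\Theta$ within $\zeta$ of $\theta_0$ gives them the correct strict signs.
2. Every network that gives them the correct strict signs follows some $\theta\in\Theta$ within $\kappa$ of $\theta_1$.

**Lemma 5.** *There is a constant $J$ such that traps of every radius exist. For rational $\kappa$, a rational trap can be computed in time polynomial in the bit length of $\kappa$.*

*Proof.* The zeros in Lemma 2(i), together with the points $x_S$ for single cells, are $W$ regular zeros with independent gradients on $\Theta$. The implicit function theorem gives small balls $V_t$ around them, a ball $U\subset\Theta$ around $\theta_1$, and a continuous semialgebraic map $\psi:\prod_tV_t\to U$. Here $\psi(q)$ is the unique network in $U$ that vanishes at $q_1,\dots,q_W$. We may assume that the active neurons are constant on each $U\times V_t$.

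Choose a segment in each $V_t$ at whose ends $f_{\theta_1}$ has opposite strict signs. This persists for all tuples $y$ of segments in an open ball $Y$, and for all $\theta$ in a ball $U_0\subseteq U$ around $\theta_1$.

A *switch* of a network on a segment is a relative boundary point of the set where it is positive. There are finitely many. Define

$$\Gamma=\{(y,\theta,\theta')\in Y\times U_0\times\mathcal N:\ \theta=\psi(q)\text{ for some switches }q_t\text{ of }\theta'\text{ on }y_t\}.$$

Projection to $(y,\theta')$ has finite fibres, so $\dim\Gamma\le\dim Y+W=\dim(Y\times U_0)$. A cylindrical decomposition therefore gives finitely many open sets, with dense union in $Y\times U_0$, over each of which $\Gamma$ consists of the graphs of at most $J_0$ continuous maps $\theta'_i(y,\theta)$. Refine it so that each statement "$\theta'_i(y,\theta)$ follows $\theta$" has constant truth value on each open set. Nothing so far depends on $\kappa$.

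Choose $(y_0,\theta_0)$ in one of these open sets, with $|\theta_0-\theta_1|<\kappa$. For each $i$ whose statement is false, add a point where $\theta'_i(y_0,\theta_0)$ and $\theta_0$ have opposite strict signs. By continuity, $\theta'_i(y,\theta)$ misclassifies all points near this one, for all $(y,\theta)$ in a neighbourhood $\mathcal O$ of $(y_0,\theta_0)$. Take $\mathcal O$ inside the open set, with $|\theta-\theta_1|<\kappa$ throughout.

On each segment of $y_0$, add two points very close to the zero of $f_{\theta_0}$, one on each side. For small $\zeta$, these points still lie on a tuple $y$ close to $y_0$ after being moved. A normalized network $\theta'$ that classifies them correctly has a switch $q_t$ between each pair. If the pairs are close enough and $\zeta$ is small enough, then $(y,\psi(q))\in\mathcal O$.

So $\theta'=\theta'_i(y,\psi(q))$ for some $i$, and the points added first exclude every $i$ whose statement is false. This proves condition 2 with $J=J_0+2W$, repeating points if necessary. Condition 1 holds for small $\zeta$.

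Traps are defined by a fixed first-order formula with parameter $\kappa$. The set of traps has nonempty interior, because decreasing $\zeta$ allows $\theta_0$ and the points to move. A cylindrical decomposition finds a rational member. ∎

### A.6 Proof of the realization lemma

Fix a small rational $\omega>0$, and assume that $M$ is large. Implied constants in the error terms below are independent of $\omega$. Compute a trap of radius $\kappa=M^{-2}$ and put $\eta=\zeta/M^2$. Write networks in $\Theta$ as $\theta_0+\eta w$ with $w=(u,w')$, where $u$ lists the cells.

**Linearization.** Let $x_t$ be one of the rational regular zeros specified in Lemma 2, with gradient $\delta\ell_t$ on $\Theta$. Solving a linear equation gives a rational zero $x_t^0$ of $f_{\theta_0}$ within $O(\kappa)$ of $x_t$. Let $v_t$ be a rational direction in which $f_{\theta_1}$ has slope one at $x_t$, and put $x_t(c)=x_t^0-\eta\delta c\,v_t$.

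For $c=O(M)$ and $\theta=\theta_0+\eta w$ within $\kappa$ of $\theta_1$, the mean value theorem gives

$$\frac{f_\theta(x_t(c))}{\eta\delta}=\ell_t(w)-c+O\Big(\frac{|w|+M}{M^2}\Big).\tag{4}$$

The forms from Lemma 2(i) are a basis of the linear forms in $w'$. For the point $x_S$ we have $\ell_S(w)=u(S)+O(|w'|)$. The analogue of (4) holds for $F$ and $G$ near $x'_S$. At the end we perturb all potential data points into general position by less than $\eta/M$, which affects neither (4) nor the trap.

**Compulsory points.** These consist of:

- the points of the trap;
- $x_t(-\omega^2)$ labelled $+$ and $x_t(\omega^2)$ labelled $-$, for each zero in Lemma 2(i);
- $x_S(-M-1)$ labelled $+$ and $x_S(M+1)$ labelled $-$, for each single cell $S$.

If $u$ solves the system, then $\theta_0+\eta(u,0)$ classifies all of them correctly.

Conversely, a network that classifies them correctly follows some $\theta=\theta_0+\eta w$ within $\kappa$ of $\theta_1$. At every point that the network classifies correctly, $f_\theta$ has the correct weak sign. The $W$ forms used above are a basis, so (4) gives $|w|=O(M)$. The error in (4) is then $O(1/M)$, and $|w'|=O(\omega^2)$.

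It suffices to force $u(S)$ to lie within $O(\omega)$ of $A$ for every constraint. The single-cell constraints then put $u$ within $O(\omega)$ of an integer vector. For small $\omega$, that vector satisfies every constraint exactly.

**Minimum loss.** We may assume that all lists are nonempty. For every constraint and every $c\in A$, add $x_S(c-\omega)$ labelled $+$ and $x_S(c+\omega)$ labelled $-$. Munteanu, Omlor and Phillips (2026) use such pairs for halfspaces. Let $Z=\sum(|A|-1)$, summed over the constraints, and repeat each compulsory point $Z+1$ times. There are $O(M)$ points in all.

A solution of the system makes no error on one pair of each constraint, and one error on every other pair. Its loss is $Z$.

Conversely, a network with loss at most $Z$ is correct on a copy of every compulsory point. By (4), it can be correct on both points of a pair only if $|u(S)-c|\le2\omega$. This happens for at most one pair per constraint. Loss at most $Z$ forces it to happen for every constraint, as required.

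**Zero error.** Now the cells into layer $L$ are not part of the system, and we set them to zero in the intended solution. By Lemma 2(iii), for each rational $c=O(M)$ we can compute a point near $x'_S$ at which, for $|w|=O(M)$,

$$\frac{f_\theta}{\eta\delta}=\max\{u(S)-c-\omega,\ c-u(S)-\omega\}+O(|w'|+1/M).$$

Choose $C_1$ so that the compulsory points force $|u(S)|\le C_1M-1$. For each constraint, add this point with label $+$ for every $c\in\omega\mathbb Z$ with $|c|\le C_1M$ and $\operatorname{dist}(c,A)\ge2\omega$.

A solution of the system classifies all these points correctly. Conversely, zero error forces $|u(S)-c|>\omega/2$ for each of them. So the member of $\omega\mathbb Z$ nearest to $u(S)$ was omitted, and $\operatorname{dist}(u(S),A)<3\omega$.

Finally, a point is omitted exactly when $c$ is closer than $2\omega$ to an integer and that integer belongs to $A$. ∎

### A.7 Proof of the packing lemma

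Each cell will store many variables as residues modulo different primes. A small integer combination of cells can reveal any $r$ of them, and redundant cells turn such a combination into a plain sum $u(S)$. Both steps use the subcube code of Ishai et al. (2004).

**The code.** Every function from $[g-1]^j$ to an abelian group extends uniquely to $[g]^j$ so that each axis-parallel line sums to zero. Call $[g-1]^j$ the set of *free* positions. A *punctured line* at $s$ is an axis-parallel line through $s$ with $s$ removed. Its sum is minus the value at $s$.

If $j=t^2$, then any list of at most $t$ positions, with repetitions allowed, has pairwise disjoint punctured lines. Indeed, for each pair of distinct positions, reserve one coordinate in which they differ. Then give the members of the list distinct unreserved directions.

**Constants.** Fix a small $\epsilon>0$. Take an inner cube $\Omega=[g]^{r^2}$ of size $m$. Choose $g$ so large that $rg\le\epsilon m$ and the number of free positions is $m'\ge(1-\epsilon)m$. Choose distinct primes $q_s\in[q,2q]$ for $s\in\Omega$, and put

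$$t=2r(2q)^{rg},\qquad \beta=t^2\prod_sq_s.$$

For large $q$ such primes exist, and $\beta\le q^{(1+3\epsilon)m}$.

Take an outer cube $[g']^{t^2}$ in which at least a fraction $1-\epsilon$ of the positions are free, and let $R=tg'$. Divide the memory units of each layer into copies of this cube. For large $R_0$, at most a fraction $\epsilon$ is left over. Constrain the cells at leftover units to be zero.

A cell is *free* if both its ends are. There are $Q'\ge(1-\epsilon)^4Q$ free cells. Put $k=Q'm'\ge Q$.

**Storage.** Identify the $n$ values with a subset of $(\mathbb Z/q)^a$, where $a=\lceil\log_qn\rceil$. Give each free cell $e$ its own $m'$ variables, and extend their values by the inner code to $(X_{e,s})_{s\in\Omega}$.

Encode these values as an $a$-digit number $u_e$ in base $\beta$. Its $i$th digit is the least nonnegative integer whose residue modulo each $q_s$ is the $i$th coordinate of $X_{e,s}$, taken in $\{0,\dots,q-1\}$. The list of cell $e$ consists of all numbers obtained in this way.

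For each line $\Lambda$ of an outer cube and each memory unit $\pi$ of an adjacent layer, require $u(\Lambda\cup\{\pi\})=0$. These constraints extend the free cells uniquely to the other cells, by integers of size $O(\beta^a)$. Choose $M=O(\beta^a)$ large enough, and let the lists of these other cells contain all integers in $[-M,M]$. Then $M=O(n^{(1+3\epsilon)m})$ and $m\le(1-\epsilon)^{-5}k/Q$. For small $\epsilon$ this is the claimed bound.

**Reading a table.** Consider $r$ variables, at positions $s_1,\dots,s_r$ of cells $e_1,\dots,e_r$. Choose disjoint punctured lines $\Lambda_i\subset\Omega$ at the $s_i$. For every endpoint $\pi$ of these cells, the Chinese remainder theorem gives $0\le c_\pi<(2q)^{rg}$ with

$$c_\pi\equiv\mathbf 1[\pi\in e_i]\pmod{q_s}\qquad\text{for all }i\text{ and all }s\in\Lambda_i.$$

Set $c_\pi=0$ for the other units. Since $\sum c_\pi\le t$, we can choose $c_\pi$ punctured lines at each $\pi$ in the outer cubes, all pairwise disjoint. Let $S$ be their union, so $|S|\le R$. The zero line sums, applied at both ends of the cells, give

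$$u(S)=\sum_{\text{cells }(\pi,\nu)}c_\pi c_\nu\,u_{\pi\nu}.$$

By the choice of $\beta$, this sum has no carries. For $s\in\Lambda_i$, each of its digits is congruent modulo $q_s$ to the corresponding digit of $u_{e_i}$. So $u(S)$ reveals $X_{e_i,s}$ for all $s\in\Lambda_i$, and hence reveals

$$X_{e_i,s_i}=-\sum_{s\in\Lambda_i}X_{e_i,s}.$$

Let $A$ consist of the integers in $[0,\beta^a)$ that decode in this way to a tuple allowed by the table, and add the constraint $u(S)\in A$. Do this for every table.

Solutions of the system are exactly the encodings of hypercliques. Each list is built in time $M\operatorname{polylog}n$, and each membership depends on at most one table entry. ∎

### A.8 Proofs of Theorems 2 and 3

Fix $r$ and $\epsilon>0$, and take $R$ from Lemma 3. As $K_{\min}\to\infty$, we have $Q/W\to1$ and $k\ge Q\to\infty$, uniformly in the depth. Lemmas 3 and 4 reduce $(r,k)$-hyperclique to training on $N=O(n^{(1+\epsilon)k/Q})$ points. Hence

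$$\gamma(r,k)\le\max\Big\{\frac rk,\ (1+\epsilon)\frac{\max(\tau,1)}Q\Big\}.$$

Choose $r$ so that $\liminf_k\gamma(r,k)$ is close to $\gamma$, then $\epsilon$ small, and then $K^*$ large. This gives $\tau\ge(\gamma-\varepsilon)W$, and Proposition 1 gives the upper bound.

For $L\ge2$, apply Lemma 3 to layers $0,\dots,L-1$ only. These contain $Q^-=(1-o(1))W^-$ cells, so the same calculation bounds $\tau_0$. This proves Theorem 2.

For Theorem 3, take $r=2$ and let every table be the adjacency matrix of one loopless graph on $n$ vertices. By Lemmas 3 and 4, the deletion indicator of each data point is a constant or a single edge variable. A monotone circuit for zero error therefore detects $k$-cliques. For fixed $k$, this requires $\Omega((n/\log n)^k)$ gates (Alon and Boppana, 1987). Since $N=O(n^{(1+\epsilon)k/Q^-})$, that is at least $N^{(1-\varepsilon)W^-}$ for small $\epsilon$, large $K^*$ and large $n$. ∎
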